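\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage[a4paper, top=2.5cm, bottom=2.5cm, left=2cm, right=2cm]{geometry}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{assu}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}

\title{{\bf A Short Convergence Proof for the Accelerated Dynamic Stochastic Primal--Dual Method}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Guo, Sun and Deng recently showed that their accelerated dynamic stochastic primal--dual (A-DSPD) method finds an $\epsilon$-solution of a $T$-stage stochastic program with smooth convex costs and linear linking constraints from $O(\epsilon^{-2(T-1)})$ scenarios and $O(\epsilon^{-(2T-1)})$ primal--dual updates.
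We give a short, self-contained proof of this theorem, with the same algorithm, step sizes and iteration budgets.
After a shift, the dual iterate is a virtual queue whose length bounds the constraint violation.
We estimate one potential, the weighted objective value plus the squared queue length, from above and from below.
The resulting inequality gives the accuracy of a stage together with the bias and the second moment of the subgradient passed to the preceding stage.
The proof needs no saddle-point residual, gap function or auxiliary sequence for the noise.
It also bounds the sum of the optimality and feasibility errors by the tolerance that was previously obtained for each separately.
\end{abstract}

\section{Introduction}
This paper concerns the stochastic program with $T\ge2$ stages
\begin{equation}\label{multi}
\min_{\substack{x_1\in X_1\\ A_1x_1\le b_1}} f_1(x_1,c_1)
+\E_{\xi_2\mid\xi_{[1]}}\Bigg[\min_{\substack{x_2\in X_2\\ A_2x_2+B_2x_1\le b_2}} f_2(x_2,c_2)+\cdots
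+\E_{\xi_T\mid\xi_{[T-1]}}\bigg[\min_{\substack{x_T\in X_T\\ A_Tx_T+B_Tx_{T-1}\le b_T}} f_T(x_T,c_T)\bigg]\Bigg].
\end{equation}
Each $X_t$ is a compact convex subset of a Euclidean space, and each cost $f_t(\cdot,c_t)$ is smooth and convex. The data $\xi_t=(A_t,B_t,b_t,c_t)$ are random for $t\ge2$, and $\xi_{[t]}=(\xi_1,\dots,\xi_t)$ is the history up to stage $t$. The stages may be dependent. A random point of $X_1$ is an $\bar\epsilon$-solution if its absolute objective error and its violation of $A_1x_1\le b_1$ both have expectation at most $\bar\epsilon$.

Established approaches to \eqref{multi} include sample average approximation \cite{S06}, stochastic dual dynamic programming \cite{PP91} and progressive hedging \cite{RW91}; see \cite{LS23} for a survey. Lan and Zhou \cite{LZ21} proposed dynamic stochastic approximation (DSA), which runs a primal--dual method at each stage and obtains approximate subgradients of the cost-to-go from recursive calls to the next stage. An online stochastic approximation method for stages coupled through the objective is studied in \cite{ZJ25}.

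DSA evaluates proximal mappings of the stage costs. The A-DSPD method of Zhou, Guo, Sun and Deng \cite{ZGSD} needs only their gradients. Its stage solver, called iASPD, is an inexact version of the accelerated primal--dual method of Chen, Lan and Ouyang \cite{CLO14}. The main theorem of \cite{ZGSD} (Theorem~2.4 for three stages and Theorem~3.1 in general) gives explicit iteration budgets under which A-DSPD returns an $\bar\epsilon$-solution. Its proof, the only one we know, follows \cite{CLO14,LZ21}. It telescopes a saddle-point residual against a primal and a dual test point, carrying along the bilinear terms created by extrapolation. It then bounds the expected supremum of the residual by means of an auxiliary projected sequence, a device from \cite{NJLS09}. Further lemmas convert these bounds into the three estimates that the recursion needs.

We prove the same theorem by a more direct route, which rests on two observations.
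\begin{itemize}
\item \textbf{The shifted multiplier is a queue.} Adding the last extrapolation increment to the dual iterate gives a vector $z$ whose recursion contains no extrapolation and which dominates the accumulated constraint residual. Thus $\norm{z}$ controls both the infeasibility and the size of the subgradient sent to the preceding stage. It suffices to track the objective value and $\norm{z}^2$. There is no dual test point and no bilinear term to telescope.
\item \textbf{Fixed comparison points suffice.} The recursion asks only that the \emph{mean} of the returned vector be an approximate subgradient. This can be tested at one predecessor decision $u'$ at a time, by comparison with an optimal solution for $u'$. That solution is not random, so the oracle noise disappears on taking expectations.
\end{itemize}
Together they give a single inequality, \eqref{master}, with a free penalty parameter $\rho$. Table~\ref{tab} shows how the three estimates are read from it. One backward induction then treats all stages.

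\begin{table}[htbp]
\caption{The estimates needed at each stage. Here $u$ is the predecessor decision and $Y$ bounds the norm of an optimal multiplier. Every entry of the middle column also uses Proposition~2.1 and Theorem~2.1 of \cite{ZGSD}.}
\label{tab}
\centering\small
\begin{tabular}{lll}
\toprule
{\bf Estimate} & {\bf Route in \cite{ZGSD}} & {\bf Choice in \eqref{master}}\\
\midrule
Optimality and feasibility & Lemma 2.3 (adapted from \cite{Xu17}) and Theorem 2.3 & $\rho=2Y+1$, $u'=u$\\
Bias of the subgradient & Lemmas 2.1, 2.2 (quoted from \cite{LZ21}) and Theorem 2.2(a) & $\rho=Y$, $u'$ arbitrary\\
Second moment & Lemma 2.2 and Theorem 2.2(b) & $\rho=Y$, $u'=u$\\
\bottomrule
\end{tabular}
\end{table}

The tools come from earlier work. The potential is of drift-plus-penalty type \cite{N10}. The closest argument we know is that of Yu and Neely \cite[Lemmas 5--9]{YN16} for a different method, which is deterministic, single-stage and not accelerated. Bounding the violation of an averaged iterate by a multiplier also appears in \cite{NO09}. Our shift has the form of the correction step in the algorithm of Latafat, Freris and Patrinos \cite{LFP19}. The treatment of the smooth and Lipschitz terms is the usual one in accelerated stochastic approximation \cite{L12}, and the division of the error among the stages is that of \cite{LZ21,ZGSD}. Bounds at fixed comparison points are known to be weaker than bounds on the expected gap \cite{ACW22}. Our contribution is to show that a queue argument applies to A-DSPD as it stands and that these weaker bounds close the multi-stage recursion. None of the cited results is used without proof.

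\paragraph{Outline of the paper.}
Section~\ref{sec:stage} analyzes one call of iASPD. Section~\ref{sec:multi} states and proves the main result, Theorem~\ref{th:main}, for any number of stages. Section~\ref{sec:concl} contains closing remarks.

\subsection{Notation and Preliminaries}
Vectors carry the Euclidean norm and matrices the operator norm. The positive part $[\cdot]_+$ and inequalities between vectors are componentwise. We write $\Pi_X$ for the projection onto $X$ and $\Omega_t$ for the diameter of $X_t$. A convex function $f$ is $L$-smooth on $X$ if
\[
0\le f(x')-f(x)-\ip{\nabla f(x),x'-x}\le\tfrac L2\norm{x'-x}^2\qquad(x,x'\in X).
\]
As in \cite{ZGSD}, the expectations in \eqref{multi} are understood to be well defined and finite. ``Every history'' means every history outside a null set that does not depend on the decisions.

The following definition combines the stochastic $\epsilon$-subgradient of \cite{LZ21} with the bounds that accompany it.
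\begin{definition}\label{def:oracle}
Let $\epsilon,M\ge0$. A randomized procedure $G$, using fresh randomness at each call, is an \emph{$(\epsilon,M)$-oracle} for $v:X\to\mathbb R$ if $v$ is convex and $M$-Lipschitz and, for all $x,x'\in X$,
\begin{equation}\label{oracle}
v(x')\ge v(x)+\ip{\E G(x),x'-x}-\epsilon,\qquad \E\norm{G(x)}^2\le M^2 .
\end{equation}
\end{definition}

\section{The iASPD Method for a Single Stage}\label{sec:stage}
We first record what is needed from duality. We then describe the method and its queue, prove a one-step recursion, and deduce the three estimates of Table~\ref{tab}.

\subsection{Reformulation of the Stage Problem}
Once the history is fixed, each stage of \eqref{multi} has the form
\begin{equation}\label{stage}
V(u):=\min\{F(x):x\in X,\ Ax+Bu-b\le0\},\qquad F:=f+v,
\end{equation}
where $f$ is the stage cost, $v$ is the cost-to-go, and the predecessor decision $u$ ranges over a convex set $U$.

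\begin{assu}\label{ass:stage}
The data of \eqref{stage} have the following properties.
\begin{itemize}
\item[\rm(i)] $X$ is compact and convex with diameter at most $\Omega$, and $f$ is convex and $L_f$-smooth on $X$.
\item[\rm(ii)] $G$ is an $(\epsilon,M)$-oracle for $v$.
\item[\rm(iii)] For each $u\in U$, problem \eqref{stage} is feasible and strong duality holds with an optimal multiplier of norm at most $Y$.
\end{itemize}
\end{assu}

Fix $u\in U$, and define the residual, the violation and the total error of $x\in X$ by
\[
h(x):=Ax+Bu-b,\qquad r(x):=\norm{[h(x)]_+},\qquad \err(x):=|F(x)-V(u)|+r(x).
\]
The multiplier $y^*\ge0$ in (iii) satisfies $V(u)\le F(x)+\ip{y^*,h(x)}$ on $X$. Hence
\begin{equation}\label{penalty}
V(u)\le F(x)+Yr(x),\qquad\text{and so}\qquad \err(x)\le F(x)-V(u)+(2Y+1)\,r(x).
\end{equation}
This is our only use of duality. If $x$ is an optimal solution for another decision $u'\in U$, then
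\begin{equation}\label{compare}
F(x)=V(u'),\qquad h(x)\le B(u-u').
\end{equation}
Inserting this point in \eqref{penalty} gives $V(u)\le V(u')+Y\norm B\norm{u-u'}$. Since $u$ and $u'$ are arbitrary, $V$ is $Y\norm B$-Lipschitz. It is also convex, because $F$ is convex and the constraint is jointly affine in $(x,u)$.

\subsection{Algorithmic Update and the Virtual Queue}
Put $S_k:=k(k+1)/2$. For a run of $N$ iterations, the primal and dual step sizes are $\eta_k=k/p_k$ and $\tau_k=k/q$, where
\begin{equation}\label{steps}
q\ge N\norm A>0,\qquad p_1\le\dots\le p_N,\qquad p_k\ge 2L_f+N\norm A+Mk^{3/2}.
\end{equation}
Algorithm~\ref{alg:stage} is iASPD with the averaging and extrapolation weights $\beta_k=(k+1)/2$ and $\theta_k=(k-1)/k$, which \cite{ZGSD} uses at every stage.

\begin{algorithm}[htbp]
\caption{iASPD for the Stage Problem \eqref{stage}}\label{alg:stage}
\begin{algorithmic}[0]
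\Require $x^1=\tilde x^1=\bar x^1\in X$ and $y^1=\tilde y^1=0$
\For{$k=1,\dots,N$}
\State $w^k=(S_{k-1}\tilde x^k+kx^k)/S_k$ and $G^k=G(x^k)$
\State $y^{k+1}=[\,y^k+\tau_kh(\bar x^k)\,]_+$
\State $x^{k+1}=\Pi_X\big(x^k-\eta_k(\nabla f(w^k)+G^k+A^\top y^{k+1})\big)$
\State $\tilde x^{k+1}=(S_{k-1}\tilde x^k+kx^{k+1})/S_k$ and $\tilde y^{k+1}=(S_{k-1}\tilde y^k+ky^{k+1})/S_k$
\State $\bar x^{k+1}=x^{k+1}+\frac{k}{k+1}(x^{k+1}-x^k)$
\EndFor
\Ensure $(\tilde x^{N+1},\tilde y^{N+1})$
\end{algorithmic}
\end{algorithm}

Write $d^k:=x^{k+1}-x^k$ and define the queue by
\begin{equation}\label{queue}
z^1:=0,\qquad z^{k+1}:=y^{k+1}+\tau_kAd^k .
\end{equation}

\begin{lemma}\label{lem:queue}
Under \eqref{steps}, for $1\le k\le N$,
\begin{align}
S_k\,r(\tilde x^{k+1})&\le q\norm{z^{k+1}},\label{backlog}\\
\tfrac q2\norm{z^{k+1}}^2-\tfrac q2\norm{z^k}^2&\le k\ip{y^{k+1},h(x^{k+1})}+\tfrac12N\norm A\norm{d^k}^2.\label{drift}
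\end{align}
\end{lemma}
\begin{proof}
Since $\bar x^1=x^1$ and $\tau_k\frac{k-1}{k}=\tau_{k-1}$ for $k\ge2$, the dual update reads
\begin{equation}\label{dual}
y^{k+1}=[\,z^k+\tau_kh(x^k)\,]_+ .
\end{equation}
As $h(x^k)+Ad^k=h(x^{k+1})$, it follows that $z^{k+1}\ge z^k+\tau_kh(x^{k+1})$. Summation gives $qz^{k+1}\ge\sum_{j\le k}jh(x^{j+1})=S_kh(\tilde x^{k+1})$, which implies \eqref{backlog}.

By \eqref{dual} we also have $\norm{y^{k+1}}^2=\ip{y^{k+1},z^k+\tau_kh(x^k)}$. Together with $2\ip{y^{k+1},z^k}\le\norm{y^{k+1}}^2+\norm{z^k}^2$, this gives $\norm{y^{k+1}}^2\le\norm{z^k}^2+2\tau_k\ip{y^{k+1},h(x^k)}$. Squaring \eqref{queue}, we obtain
\[
\norm{z^{k+1}}^2\le\norm{z^k}^2+2\tau_k\ip{y^{k+1},h(x^{k+1})}+\tau_k^2\norm A^2\norm{d^k}^2 .
\]
Multiply by $q/2$ and use $q\tau_k=k\le N$ and $\tau_k\norm A\le1$.
\end{proof}

\subsection{One-Step Recursion}
Our potential is
\[
P_k:=S_kF(\tilde x^{k+1})+\tfrac q2\norm{z^{k+1}}^2,\qquad P_0=0 .
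\]
The idea of the next proof is that the primal step minimizes an upper bound on its increase.

\begin{pro}\label{pro:step}
Let Assumption~\ref{ass:stage} and \eqref{steps} hold. For every nonrandom $x\in X$ and $1\le k\le N$,
\begin{equation}\label{onestep}
\E[P_k-P_{k-1}]\le k\big(F(x)+\ip{\E y^{k+1},h(x)}+\epsilon\big)
+\tfrac{p_k}2\,\E\big[\norm{x-x^k}^2-\norm{x-x^{k+1}}^2\big]+2M\sqrt k .
\end{equation}
\end{pro}
\begin{proof}
Consider the affine functions
\[
\ell(x):=f(w^k)+\ip{\nabla f(w^k),x-w^k},\qquad
\phi(x):=\ell(x)+v(x^k)+\ip{G^k,x-x^k}+\ip{y^{k+1},h(x)} .
\]
We have $\tilde x^{k+1}-w^k=kd^k/S_k$ and $k^2\le2S_k$. Smoothness and $\ell\le f$ therefore give
\[
S_kf(\tilde x^{k+1})\le S_k\ell(\tilde x^{k+1})+L_f\norm{d^k}^2\le S_{k-1}f(\tilde x^k)+k\ell(x^{k+1})+L_f\norm{d^k}^2 .
\]
Since $v$ is convex and $M$-Lipschitz,
\[
S_kv(\tilde x^{k+1})-S_{k-1}v(\tilde x^k)\le kv(x^{k+1})\le k\big(v(x^k)+\ip{G^k,d^k}\big)+k(M+\norm{G^k})\norm{d^k}.
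\]
Adding these two bounds to \eqref{drift} yields
\[
P_k-P_{k-1}\le k\phi(x^{k+1})+\big(L_f+\tfrac12N\norm A\big)\norm{d^k}^2+k(M+\norm{G^k})\norm{d^k}.
\]
Let $\sigma:=(\E\norm{d^k}^2)^{1/2}$. By Cauchy--Schwarz, the last term has expectation at most $2kM\sigma\le\frac12Mk^{3/2}\sigma^2+2M\sqrt k$. Hence, by \eqref{steps},
\[
\E[P_k-P_{k-1}]\le\E\big[k\phi(x^{k+1})+\tfrac{p_k}2\norm{d^k}^2\big]+2M\sqrt k .
\]
The point $x^{k+1}$ minimizes the $p_k$-strongly convex function $k\phi+\frac{p_k}2\norm{\cdot-x^k}^2$ over $X$, so the bracket on the right is at most
\[
k\phi(x)+\tfrac{p_k}2\big(\norm{x-x^k}^2-\norm{x-x^{k+1}}^2\big).
\]
Finally, $x$ is not random. Applying \eqref{oracle} conditionally on $x^k$ and using $\ell\le f$, we get $\E\phi(x)\le F(x)+\epsilon+\ip{\E y^{k+1},h(x)}$.
\end{proof}

\subsection{Finite-Sample Guarantees for iASPD}
For $\rho\ge0$, let
\begin{equation}\label{R}
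R(\rho):=\frac{p_N\Omega^2+4MN^{3/2}+q\rho^2}{2S_N}.
\end{equation}

\begin{theorem}\label{th:stage}
Under Assumption~\ref{ass:stage} and \eqref{steps}, the output of Algorithm~\ref{alg:stage} satisfies
\begin{itemize}
\item[\rm(a)] $\E\err(\tilde x^{N+1})\le R(2Y+1)+\epsilon$;
\item[\rm(b)] $V(u')\ge V(u)+\ip{\E B^\top\tilde y^{N+1},u'-u}-(R(Y)+\epsilon)$ for all $u'\in U$;
\item[\rm(c)] $\E\norm{\tilde y^{N+1}}^2\le4\Omega^2+4Y^2+4S_N(R(Y)+\epsilon)/q$.
\end{itemize}
\end{theorem}
\begin{proof}
Fix $u'\in U$ and $1\le k\le N$, and let $x$ be an optimal solution for $u'$. The numbers $D_j:=\E\norm{x-x^j}^2$ lie in $[0,\Omega^2]$, so
\[
\sum_{j=1}^kp_j(D_j-D_{j+1})\le p_1D_1+\sum_{j=2}^k(p_j-p_{j-1})D_j\le p_N\Omega^2 .
\]
Summing \eqref{onestep} over the first $k$ iterations and using \eqref{compare} with $\tilde y^{k+1}\ge0$, we obtain the upper bound
\[
\E P_k\le S_k\big(V(u')-\ip{\E B^\top\tilde y^{k+1},u'-u}\big)+S_N\epsilon+\tfrac12p_N\Omega^2+2MN^{3/2}.
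\]
For any $\rho\ge0$, completing the square and using \eqref{backlog} gives the lower bound
\[
P_k+\tfrac q2\rho^2\ge S_k\big(F(\tilde x^{k+1})+\rho\,r(\tilde x^{k+1})\big)+\tfrac q2\big(\norm{z^{k+1}}-\rho\big)^2 .
\]
The two bounds combine to
\begin{equation}\label{master}
S_k\,\E\Big[F(\tilde x^{k+1})+\rho\,r(\tilde x^{k+1})+\ip{B^\top\tilde y^{k+1},u'-u}-V(u')\Big]
+\frac q2\,\E\Big[\big(\norm{z^{k+1}}-\rho\big)^2\Big]\le S_N\big(R(\rho)+\epsilon\big).
\end{equation}
In view of \eqref{penalty}, the choice $k=N$, $\rho=2Y+1$, $u'=u$ proves (a), and the choice $k=N$, $\rho=Y$ proves (b).

For (c), take $\rho=Y$ and $u'=u$. The first expectation in \eqref{master} is then nonnegative by \eqref{penalty}, so the second is at most $2S_N(R(Y)+\epsilon)/q$. By \eqref{queue} and $\tau_k\norm A\le1$,
\[
\norm{y^{k+1}}^2\le\big(\Omega+\norm{z^{k+1}}\big)^2\le4\Omega^2+4Y^2+2\big(\norm{z^{k+1}}-Y\big)^2 .
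\]
Thus each $y^{k+1}$ obeys the bound in (c), and so does their convex combination $\tilde y^{N+1}$.
\end{proof}

\section{The A-DSPD Algorithm for the Multi-stage Problem}\label{sec:multi}
Set $X_0:=\{0\}$, $B_1:=0$ and $v_{T+1}:=0$. For $u\in X_{t-1}$, the value functions of \eqref{multi} are defined backward by
\begin{align}
V_t(u,\xi_{[t]})&:=\min\{f_t(x,c_t)+v_{t+1}(x,\xi_{[t]}):x\in X_t,\ A_tx+B_tu-b_t\le0\}&&(1\le t\le T),\label{Vt}\\
v_t(u,\xi_{[t-1]})&:=\E_{\xi_t\mid\xi_{[t-1]}}\big[V_t(u,\xi_{[t]})\big]&&(2\le t\le T).\notag
\end{align}
The optimal value of \eqref{multi} is $V_1(0,\xi_{[1]})$. The method of \cite{ZGSD} is the call A-DSPD$(1,0,\xi_{[1]})$ of Algorithm~\ref{alg:multi}.

\begin{algorithm}[htbp]
\caption{A-DSPD$(t,u,\xi_{[t]})$}\label{alg:multi}
\begin{algorithmic}[0]
\State Run $N_t$ iterations of Algorithm~\ref{alg:stage} on \eqref{Vt} from a prescribed point of $X_t$, answering each query $x$ as follows.
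\If{$t=T$}
\State $G_t(x)=0$
\Else
\State Draw a fresh $\xi_{t+1}$ from its conditional law given $\xi_{[t]}$.
\State $(\tilde x_{t+1},\tilde y_{t+1})=\text{A-DSPD}(t+1,x,\xi_{[t+1]})$ and $G_t(x)=B_{t+1}^\top\tilde y_{t+1}$
\EndIf
\Ensure the pair $(\tilde x_t,\tilde y_t)$ returned by Algorithm~\ref{alg:stage}
\end{algorithmic}
\end{algorithm}

Our hypotheses are the standing duality assumption and Assumption~3.1 of \cite{ZGSD}, omitting the bound on $\norm{\nabla f_t}$ and the measurability of the multiplier selection, which we do not use.

\begin{assu}\label{ass:multi}
There are deterministic constants for which the following hold at every stage $t$ and for every history.
\begin{itemize}
\item[\rm(i)] $f_t(\cdot,c_t)$ is convex and $L_{f_t}$-smooth on $X_t$.
\item[\rm(ii)] $\norm{B_t}\le L_{B_t}$ and $0<\underline a_t\le\norm{A_t}\le\overline a_t$.
\item[\rm(iii)] For each $u\in X_{t-1}$, problem \eqref{Vt} is feasible and strong duality holds with an optimal multiplier of norm at most $Y_t$.
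\end{itemize}
\end{assu}

\subsection{Stage-Specific Parameter Settings}
Fix $0<\bar\epsilon\le1$ and put $\delta:=\bar\epsilon/T$. Let $\kappa_1=\kappa_T=1$ and $\kappa_t=2$ for $1<t<T$. The parameters depend on oracle bounds $M_2,\dots,M_T$, and we set $M_{T+1}:=0$. In our notation, the step sizes of \cite{ZGSD} at stage $t$ are given by
\begin{equation}\label{sched}
q=\norm{A_t}N_t^{2-1/\kappa_t},\qquad p_k=2L_{f_t}+2N_t\norm{A_t}+s_k,\qquad
s_k=\begin{cases}M_{t+1}k^{3/2},&t<T,\\ 1,&t=T.\end{cases}
\end{equation}
They satisfy \eqref{steps} with $M=M_{t+1}$. The budgets of \cite{ZGSD} are $N_t=\lceil K_t(\delta)\rceil$, where
\begin{equation}\label{budget}
\begin{aligned}
K_T(\delta)&:=\max\bigg\{1,\ \Omega_T\sqrt{\frac{8L_{f_T}}\delta},\ \frac{8\overline a_T\Omega_T^2}\delta,\ \Omega_T\sqrt{\frac8\delta},\ \frac{4\overline a_T(2+4Y_T^2)}\delta\bigg\},\\
K_t(\delta)&:=\max\bigg\{1,\ \Omega_t\sqrt{\frac{10L_{f_t}}\delta},\ \frac{10\overline a_t\Omega_t^2}\delta,\ \Big(\frac{10M_{t+1}\Omega_t^2}\delta\Big)^2,\ \Big(\frac{70M_{t+1}}{3\delta}\Big)^2,\ \Big(\frac{5\overline a_t(2+4Y_t^2)}\delta\Big)^{\kappa_t}\bigg\}
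\end{aligned}
\end{equation}
for $t<T$. Each entry is a multiple of $\delta^{-j}$ with $0\le j\le2$, so $\bar\epsilon^2N_t\le H_t:=1+K_t(1/T)$. Finally, choose $M_T,\dots,M_2$, in this order, so that
\begin{equation}\label{Mt}
M_T\ge L_{B_T}\bigg(8\Omega_T^2+6Y_T^2+\frac{(4L_{f_T}+2)\Omega_T^2}{\underline a_T}\bigg)^{1/2},\qquad
M_t\ge 2L_{B_t}\bigg(\Omega_t^2+Y_t^2+\frac{\sqrt{H_t}}{\underline a_t}\bigg)^{1/2}\quad(1<t<T).
\end{equation}
These conditions do not involve $\bar\epsilon$, and we take the $M_t$ independent of it.

\subsection{Convergence Analysis of A-DSPD}

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass:multi} hold, and choose the parameters by \eqref{sched}--\eqref{Mt}. For every $1\le t\le T$, every history $\xi_{[t]}$ and every $u\in X_{t-1}$, the output of {\rm A-DSPD}$(t,u,\xi_{[t]})$ satisfies
\begin{equation}\label{main}
\E\Big[\big|f_t(\tilde x_t,c_t)+v_{t+1}(\tilde x_t,\xi_{[t]})-V_t(u,\xi_{[t]})\big|+\norm{[A_t\tilde x_t+B_tu-b_t]_+}\ \Big|\ \xi_{[t]}\Big]\le\frac{(T-t+1)\,\bar\epsilon}T .
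\end{equation}
Moreover, $G_t$ is a $((T-t)\bar\epsilon/T,\,M_{t+1})$-oracle for $v_{t+1}(\cdot,\xi_{[t]})$.

In particular, $\tilde x_1$ is an $\bar\epsilon$-solution of \eqref{multi}. For fixed $T$ and fixed problem constants, it is computed from $O(\bar\epsilon^{-2(T-1)})$ sampled scenarios and $O(\bar\epsilon^{-(2T-1)})$ primal--dual updates.
\end{theorem}
\begin{proof}
The oracle assertion holds for $t=T$, where $G_T$ and $v_{T+1}$ vanish. Assuming it at stage $t$, we prove \eqref{main} at stage $t$ and, if $t\ge2$, the oracle assertion at stage $t-1$.

Fix $\xi_{[t]}$ and $u$, and write $N=N_t$. Theorem~\ref{th:stage} applies to \eqref{Vt} with $U=X_{t-1}$, $M=M_{t+1}$ and $\epsilon=(T-t)\delta$. Since $2S_N\ge N^2$ and $(2Y_t+1)^2\le\frac32(2+4Y_t^2)$,
\[
R(Y_t)\le R(2Y_t+1)\le\frac{2L_{f_t}\Omega_t^2}{N^2}+\frac{2\overline a_t\Omega_t^2}{N}+\frac{s_N\Omega_t^2}{N^2}+\frac{4M_{t+1}}{\sqrt N}+\frac{3\overline a_t(2+4Y_t^2)}{2N^{1/\kappa_t}}\le\delta .
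\]
Indeed, by \eqref{budget} the five terms are at most $\delta$ times $\frac14,\frac14,\frac18,0,\frac38$ when $t=T$, and at most $\delta$ times $\frac15,\frac15,\frac1{10},\frac6{35},\frac3{10}$ when $t<T$. These fractions sum to $1$ and to $\frac{34}{35}$. Theorem~\ref{th:stage}(a) now gives \eqref{main}.

Let $t\ge2$. If $t<T$, then $R(Y_t)+\epsilon\le\bar\epsilon$ and $S_N\le N^2$, so the last term in Theorem~\ref{th:stage}(c) is at most $4\bar\epsilon\sqrt N/\underline a_t\le4\sqrt{H_t}/\underline a_t$. If $t=T$, then $M=\epsilon=0$, and that term equals
\[
2Y_T^2+\frac{2p_N\Omega_T^2}q\le2Y_T^2+4\Omega_T^2+\frac{(4L_{f_T}+2)\Omega_T^2}{\underline a_T}.
\]
In both cases \eqref{Mt} gives $\E\big[\norm{B_t^\top\tilde y_t}^2\mid\xi_{[t]}\big]\le M_t^2$. By Theorem~\ref{th:stage}(b), for all $u'\in X_{t-1}$,
\[
V_t(u',\xi_{[t]})\ge V_t(u,\xi_{[t]})+\big\langle\E[B_t^\top\tilde y_t\mid\xi_{[t]}],\,u'-u\big\rangle-(T-t+1)\delta .
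\]
As noted after \eqref{compare}, $V_t(\cdot,\xi_{[t]})$ is convex and Lipschitz with constant $L_{B_t}Y_t\le M_t$. Averaging these statements over $\xi_t$ given $\xi_{[t-1]}$ shows that $G_{t-1}$ is a $((T-t+1)\delta,M_t)$-oracle for $v_t(\cdot,\xi_{[t-1]})$. This closes the induction.

The method draws $\sum_{t<T}N_1\cdots N_t$ scenarios and performs $\sum_{t\le T}N_1\cdots N_t$ updates. The stated counts follow from $N_T=O(\bar\epsilon^{-1})$ and $N_t=O(\bar\epsilon^{-2})$ for $t<T$.
\end{proof}

\begin{remark}
Theorem~\ref{th:main} contains Theorem~3.1 and Lemmas~3.1--3.2 of \cite{ZGSD}. For $T=3$ it contains Theorem~2.4 and Lemmas~2.5--2.6 of that paper, with $O(\bar\epsilon^{-4})$ scenarios and $O(\bar\epsilon^{-5})$ updates. The budgets printed there for $t\ge2$ have one more entry, which never exceeds the last entry in \eqref{budget}, so the numbers $N_t$ and $H_t$ are the same as ours. The explicit oracle bounds chosen there satisfy
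\[
M_T^2\ge L_{B_T}^2\Big(8\Omega_T^2+6Y_T^2+\frac{8(L_{f_T}+1)\Omega_T^2}{\underline a_T}\Big),\qquad
M_t^2\ge L_{B_t}^2\Big(8\Omega_t^2+6Y_t^2+\frac{8\sqrt{H_t}}{\underline a_t}\Big),
\]
and hence satisfy \eqref{Mt}. The proof uses \eqref{Mt} only to bound the Lipschitz constant of $v_t$ and the second moment of $G_{t-1}$, so any other valid bounds $M_t$ may be used instead.
\end{remark}

\section{Conclusions}\label{sec:concl}
The convergence theorem for A-DSPD follows from an upper and a lower bound on one potential. The queue length accounts for both feasibility and the second moment of the oracle, and varying the predecessor decision in the same inequality accounts for the bias. The intermediate results of \cite{ZGSD} on the expected gap and on general weight sequences are not needed for the theorem, and we have not reproved them.

\end{document}
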